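\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\iz}{\mathbf{0}}
\newcommand{\io}{\mathbf{1}}
\newcommand{\Kan}{\textsc{Kan}}
\newcommand{\kfill}[5]{\mathsf{fill}^{#1\to #2}\,#3.[\,#4\,]\;#5}
\newcommand{\lab}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\step}[1]{\xrightarrow{\,#1\,}}
\newcommand{\ul}[1]{\underline{#1}}

\title{Proving Kan Solving Undecidable with a Single Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many proof goals in cubical type theory ask for a cube with a prescribed boundary. Dor\'e, Cavallo and M\"ortberg introduced a small language for such goals and showed that solvability by Kan filling is undecidable in it. This holds already for two-dimensional goals over one fixed context, and with cartesian, disjunctive, Dedekind or De~Morgan contortions.

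We give a shorter proof of their theorem. As in their work, we reduce from the word problem for a finitely presented group, and the Novikov--Boone theorem is the only result we import. To turn equations into squares, we read each generator as a relation between loops and check the defining equations by filling one cube in two directions. To turn squares into equations, we label the vertices of every cell by group elements and show that equal cells have the same labels up to a common left factor.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In cubical type theories \cite{CCHM18,ABC21}, a proof of an equation is a path, a proof of an equation between paths is a square, and so on. A user of such a theory often knows the boundary of a cube and has to supply its interior. The available tools are \emph{contortion}, which reparameterises a given cube, and \emph{Kan filling}, which completes an open box. Dor\'e, Cavallo and M\"ortberg \cite{DCM24,DCM26} isolated these two operations in a language of \emph{boundary problems} and built a solver for it. They also proved that no algorithm can tell which boundary problems have a solution.

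The reason is that a context can describe a finitely presented group, with a loop for each generator and a square for each relation. A proof along these lines has two tasks. It must build a square from every equation that holds in the group, and it must show that no square, however deeply its fillers are nested, witnesses a false equation. The argument was sketched in \cite{DCM24} and carried out in \cite[\S3.2]{DCM26}, which is the only complete proof we know of. There the first task takes five constructions, for cancelling inverses, simulating a connection, applying a relation, symmetry and transitivity. The second takes an interpretation of edges in the group, followed by inductions about constant edges and about quadrilaterals of edges inside a cell.

Both tasks become easier if we look at slightly different objects. For the first, we do not compare loops up to homotopy. We let a generator $a$ relate a loop $t$ to \emph{every} loop $u$ for which the square on the left of Figure~\ref{fig:cube} can be filled. If $ab=c$ is a defining equation, the cube on the right shows that an $a$-step followed by a $b$-step is the same as a $c$-step. We present the group as a semigroup, so nothing else needs checking: all further consequences follow by composing relations. For the second task, we attach group elements to vertices instead of edges. The edge from a vertex labelled $g$ to one labelled $h$ then carries $g^{-1}h$, and the product around a closed circuit is trivial automatically.

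\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=.9]
  \begin{scope}[shift={(-6.6,-1.1)}]
    \draw[->] (0,0) -- (2.2,0) node[midway,below] {$\star$};
    \draw[->] (0,2.2) -- (2.2,2.2) node[midway,above] {$\hat a$};
    \draw[->] (0,0) -- (0,2.2) node[midway,left] {$t$};
    \draw[->] (2.2,0) -- (2.2,2.2) node[midway,right] {$u$};
    \node at (1.1,1.1) {$A$};
  \end{scope}
  \draw[->] (-2.4,-1.8) -- (2.4,-1.8) node[midway,below] {$\star$};
  \draw[->] (-2.4,1.8) -- (2.4,1.8) node[midway,above] {$\hat b$};
  \draw[->] (-2.4,-1.8) -- (-2.4,1.8) node[midway,left] {$u$};
  \draw[->] (2.4,-1.8) -- (2.4,1.8) node[midway,right] {$v$};
  \draw[->] (-.9,-.7) -- (.9,-.7) node[midway,fill=white] {$\scriptstyle\star$};
  \draw[->] (-.9,.7) -- (.9,.7) node[midway,fill=white] {$\scriptstyle\star$};
  \draw[->] (-.9,-.7) -- (-.9,.7) node[midway,fill=white] {$\scriptstyle t$};
  \draw[->] (.9,-.7) -- (.9,.7) node[midway,fill=white] {$\scriptstyle t$};
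  \draw[->] (-.9,-.7) -- (-2.4,-1.8) node[midway,fill=white] {$\scriptstyle\star$};
  \draw[->] (.9,-.7) -- (2.4,-1.8) node[midway,fill=white] {$\scriptstyle\star$};
  \draw[->] (-.9,.7) -- (-2.4,1.8) node[midway,fill=white] {$\scriptstyle\hat a$};
  \draw[->] (.9,.7) -- (2.4,1.8) node[midway,fill=white] {$\scriptstyle\hat c$};
  \node at (0,0) {$t$};
  \node at (0,1.3) {$s_{abc}$};
  \node at (0,-1.3) {$\star$};
  \node at (-1.7,0) {$A$};
  \node at (1.7,0) {$C$};
\end{tikzpicture}
\caption{A step $t\step{a}u$, and the cube for an equation $ab=c$. The front face $B$ of the cube is a step $u\step{b}v$.}
\label{fig:cube}
\end{figure}

\medskip
\noindent\textbf{Contributions:} After recalling the language (\S\ref{sec:language}) and the encoding of groups (\S\ref{ssec:encoding}), we
\begin{itemize}
\item replace the five constructions of \cite{DCM26} by two ways of filling one cube (\S\ref{ssec:building}), and
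\item replace the analysis of edges by a labelling of vertices with a single invariance lemma (\S\ref{ssec:reading}).
\end{itemize}
The result is the undecidability theorem of \cite{DCM26} in full: it holds for a fixed context, for two-dimensional goals, and in each of the four contortion theories (Theorem~\ref{thm:main}). The encoding of groups is taken from that paper, but none of its lemmas is assumed. We detail what is borrowed in \S\ref{sec:related}.

\section{Posing boundary problems}\label{sec:language}

This section recalls the language of \cite[\S2]{DCM26}.

\begin{defi}
A \textbf{dimension context} $\Psi$ is a list of distinct variables or the inconsistent context $\bot$. Extending $\bot$ by a variable gives $\bot$ again. The \textbf{dimension terms} over $\Psi$ are the elements of the free De Morgan algebra on $\Psi$, all of them being identified over $\bot$. The variables and the endpoints $\iz,\io$ are called \textbf{atomic}. A \textbf{contortion theory} says which terms may be used. The \emph{cartesian} theory has only the atomic terms, the \emph{disjunctive} theory adds $\vee$, the \emph{Dedekind} theory also adds $\wedge$, and the \emph{De Morgan} theory also adds $\sim$.

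A \textbf{contortion} $\psi\colon\Psi'\rightsquigarrow\Psi$ assigns a term over $\Psi'$ to each variable of $\Psi$; if $\Psi=\bot$, we require $\Psi'=\bot$. It is a \textbf{substitution} if these terms are atomic. We write $t\langle\psi\rangle$ for the action of a contortion and $t[\psi]$ for that of a substitution.
\end{defi}

An atomic term $r$ and an endpoint $e$ determine a \textbf{face} $\Psi[r=e]$. It is $\Psi$ without $r$ if $r$ is a variable, $\Psi$ if $r$ is $e$, and $\bot$ if $r$ is the other endpoint. Restriction to the face is a substitution, written $t[r=e]$. Boundaries, cells and equality of cells are defined by the following simultaneous induction.

\begin{defi}\label{def:boundary}
A \textbf{boundary} over $\Psi$ is a list
\[
  \phi=(r_1=e_1\mapsto t_1\mid\dots\mid r_n=e_n\mapsto t_n),
\]
in which $r_m$ is atomic over $\Psi$, $t_m$ is a cell over $\Psi[r_m=e_m]$, and any two of the $t_m$ are equal on the intersection of their faces. In a boundary \textbf{varying in} a fresh variable $\ell$, the cells $t_m$, but not the terms $r_m$, may also mention $\ell$. A cell $t$ \textbf{has boundary} $\phi$, written $t:[\,\phi\,]$, if $t[r_m=e_m]=t_m$ for all $m$.
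\end{defi}

\begin{defi}\label{def:cells}
A \textbf{cell context} $\Gamma$ is a finite list of declarations $p(\Psi_p):[\,\phi_p\,]$, where $\phi_p$ is a boundary made of contorted cells over the earlier declarations. The \textbf{Kan cells} over $\Gamma$ and $\Psi$ are of two kinds:
\begin{itemize}
\item \textbf{contorted cells} $p(\psi)$, where $p$ is declared in $\Gamma$ and $\psi\colon\Psi\rightsquigarrow\Psi_p$;
\item \textbf{fillers} $F=\kfill{e}{r}{\ell}{\phi}{u}$, where $e$ is an endpoint, $r$ is atomic, $\phi$ is a boundary over $\Psi$ varying in $\ell$, and $u$ is a Kan cell with boundary $\phi[\ell\mapsto e]$.
\end{itemize}
Equality is the least congruence, stable under substitution, which identifies all cells over $\bot$ and satisfies
\begin{align}
  p(\psi)&=t\langle\psi\rangle
    &&\text{if $(r'=e'\mapsto t)\in\phi_p$ and $r'\langle\psi\rangle=e'$},\tag{E1}\label{E1}\\
  F&=u &&\text{on the face $r=e$},\tag{E2}\label{E2}\\
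  F&=t_m[\ell\mapsto r]
    &&\text{on the face $r_m=e_m$, for each entry of $\phi$}.\tag{E3}\label{E3}
\end{align}
\end{defi}

\begin{prob}[\Kan]
The input is a cell context $\Gamma$ and a boundary $\phi$ of Kan cells over $\Gamma$ and $\Psi$. The question is whether some Kan cell over $\Gamma$ and $\Psi$ has boundary $\phi$. Such a cell is a \emph{solution} of $\phi$.
\end{prob}

From now on we work in any one of the four contortion theories.

\section{Reducing the word problem to Kan solving}\label{sec:reduction}

\subsection{Encoding groups and words}\label{ssec:encoding}

Fillers cannot occur in a cell context, so each relation must be short enough to fit around a square. We also want to avoid formal inverses.

\begin{defi}
A \textbf{triangular presentation} of a group $G$ consists of a finite set $X$ of letters and a finite set $R$ of equations $ab=c$, with $a,b,c\in X$, which present $G$ \emph{as a semigroup}. Thus two nonempty words on $X$ have the same value in $G$ exactly when they are connected by replacing subwords $ab$ by $c$, or $c$ by $ab$, for equations in $R$.
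\end{defi}

\begin{prop}\label{prop:triangular}
A group given by a finite presentation has a triangular presentation with letters for the identity, the given generators and their inverses.
\end{prop}

\begin{proof}
Let $Y$ consist of the generators and their formal inverses. The group is the free monoid $Y^*$ modulo finitely many equations $\rho=\epsilon$, where $\epsilon$ is the empty word and $\rho$ is a relator or a word $yy^{-1}$ with $y\in Y$. Let $n\geq1$ bound the lengths of the $\rho$. Take a letter $\ul{p}$ for each $p\in Y^*$ of length at most $n$, and the equations
\[
  \ul{p}\;\ul{q}=\ul{pq}\quad(|pq|\leq n),
  \qquad\qquad
  \ul{\rho}\;\ul{\epsilon}=\ul{\epsilon}.
\]
The first family preserves the word of $Y^*$ obtained by concatenation, and it rewrites any word with concatenation $y_1\cdots y_m$ to $\ul{\epsilon}\,\ul{y_1}\cdots\ul{y_m}$. It therefore presents $Y^*$ as a semigroup. The second family then imposes $\rho=\epsilon$.
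\end{proof}

Fix a triangular presentation $(X,R)$ of a group $G$.

\begin{defi}\label{def:context}
The cell context $\Gamma$ declares a point $\star$, a path $\hat a(i):[\,i=\iz\mapsto\star\mid i=\io\mapsto\star\,]$ for each $a\in X$, and a square
\[
  s_{abc}(i,k):[\,i=\iz\mapsto\star\mid i=\io\mapsto\hat b(k)\mid
  k=\iz\mapsto\hat a(i)\mid k=\io\mapsto\hat c(i)\,]
\]
for each equation $ab=c$ in $R$. A \textbf{loop} is a Kan cell over $\Gamma$ and $(i)$ with both endpoints equal to $\star$. For loops $t,u$ and a letter $a$, let
\[
  \Delta(t,a,u):=(i=\iz\mapsto\star\mid i=\io\mapsto\hat a(k)\mid
  k=\iz\mapsto t(i)\mid k=\io\mapsto u(i)).
\]
\end{defi}

These boundaries are well formed because all their corners are $\star$. Here and below, we write substitution instances of a cell as $t(j)$, $A(i,j)$ and so on.

\begin{defi}\label{def:code}
For a loop $t$ and a letter $a$, define the loop
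\[
  t\cdot a:=\kfill{\iz}{\io}{\ell}{i=\iz\mapsto\star\mid i=\io\mapsto\hat a(\ell)}{t(i)}.
\]
A word $w$ on $X$ is encoded by the loop $\code{w}$, where $\code{\epsilon}:=\star$ and $\code{wa}:=\code{w}\cdot a$.
\end{defi}

We will show that $\Delta(\star,c,\code{w})$ has a solution exactly when $w=c$ in $G$.

\subsection{Building squares from equations}\label{ssec:building}

Write $t\step{a}u$ if $\Delta(t,a,u)$ has a solution. For a nonempty word $w=a_1\cdots a_n$, let $\step{w}$ be the composite of the relations $\step{a_1},\dots,\step{a_n}$, in this order. Every loop $t$ satisfies
\begin{equation}\label{eq:total}
  t\step{a}t\cdot a,
\end{equation}
since a solution is obtained by changing $\mathsf{fill}^{\iz\to\io}$ to $\mathsf{fill}^{\iz\to k}$ in the definition of $t\cdot a$.

\begin{lem}\label{lem:cube}
If $ab=c$ is in $R$, then the relations $\step{ab}$ and $\step{c}$ coincide.
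\end{lem}

\begin{proof}
Let $t,u,v$ be loops, and let $A$, $B$, $C$ stand for solutions of $\Delta(t,a,u)$, $\Delta(u,b,v)$, $\Delta(t,c,v)$ respectively. They fit into a cube in the variables $i,j,k$ (Figure~\ref{fig:cube}). The table lists its faces in the margins and its twelve edges in the body. Each edge is the restriction both of the face of its row and of the face of its column.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|cccc}
 & j=\iz\mapsto t(i) & j=\io\mapsto B(i,k) & k=\iz\mapsto A(i,j) & k=\io\mapsto C(i,j)\\ \hline
 i=\iz\mapsto\star & \star & \star & \star & \star\\
 i=\io\mapsto s_{abc}(j,k) & \star & \hat b(k) & \hat a(j) & \hat c(j)\\
 k=\iz\mapsto A(i,j) & t(i) & u(i) & & \\
 k=\io\mapsto C(i,j) & t(i) & v(i) & &
\end{array}
\]
If $t\step{a}u\step{b}v$, we have $A$ and $B$, and we obtain the missing face by filling along $k$:
\[
  C(i,j):=\kfill{\iz}{\io}{k}{i=\iz\mapsto\star\mid i=\io\mapsto s_{abc}(j,k)\mid
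  j=\iz\mapsto t(i)\mid j=\io\mapsto B(i,k)}{A(i,j)}.
\]
If $t\step{c}v$, we have $C$. We take $u:=t\cdot a$, get $A$ from \eqref{eq:total}, and fill along $j$:
\[
  B(i,k):=\kfill{\iz}{\io}{j}{i=\iz\mapsto\star\mid i=\io\mapsto s_{abc}(j,k)\mid
  k=\iz\mapsto A(i,j)\mid k=\io\mapsto C(i,j)}{t(i)}.
\]
In both cases the table shows that the filler is well formed and, by \eqref{E3}, that it has the required boundary.
\end{proof}

\begin{prop}\label{prop:build}
Let $w$ be a nonempty word and $c$ a letter. If $w=c$ in $G$, then $\Delta(\star,c,\code{w})$ has a solution.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:cube}, applying an equation of $R$ to a subword does not change the relation of a word. Hence $\step{w}$ and $\step{c}$ coincide. Repeated use of \eqref{eq:total} gives $\star\step{w}\code{w}$, so $\star\step{c}\code{w}$.
\end{proof}

\subsection{Reading equations off squares}\label{ssec:reading}

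A \textbf{vertex} of $\Psi$ is an assignment $x$ of endpoints to its variables; $\bot$ has no vertices. Since $\{\iz,\io\}$ is a De Morgan algebra, each dimension term $r$ has a value $r(x)$, and each contortion $\Psi'\rightsquigarrow\Psi$ maps vertices of $\Psi'$ to vertices of $\Psi$. We identify the vertices of a face $\Psi[r=e]$ with those $x$ for which $r(x)=e$.

A \textbf{labelling} of $\Psi$ is a function from its vertices to $G$. We write $f\approx f'$ if there is a $g\in G$ such that $f(x)=g\,f'(x)$ for all $x$. Letters and words will stand for their values in $G$, and we put $g^{\iz}:=1$ and $g^{\io}:=g$.

\begin{defi}\label{def:labels}
We define a labelling $\lab{t}$ by recursion on the expression $t$, before any equations are imposed on cells. For contorted cells, put
\[
  \lab{\star}(x):=1,\qquad
  \lab{\hat a(r)}(x):=a^{r(x)},\qquad
  \lab{s_{abc}(r,r')}(x):=\bigl(a\,b^{r'(x)}\bigr)^{r(x)}.
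\]
For $F=\kfill{e}{r}{\ell}{\phi}{u}$, say that the entry $r_m=e_m\mapsto t_m$ of $\phi$ \emph{applies} at $x$ if $r_m(x)=e_m$. If no entry applies, put $\lab{F}(x):=\lab{u}(x)$. Otherwise take the first one that does, and put
\begin{equation}\label{eq:fill}
  \lab{F}(x):=\lab{u}(x)\;\lab{t_m}(x,e)^{-1}\;\lab{t_m}(x,r(x)),
\end{equation}
where the second argument is the value of $\ell$.
\end{defi}

In words, each label of $u$ is moved along the edge of the box that starts at its vertex, if there is such an edge. An entry of $\phi[\psi]$ applies at $x$ exactly when the corresponding entry of $\phi$ applies at $\psi(x)$. So a direct induction on $t$ gives
\begin{equation}\label{eq:subst}
  \lab{t[\psi]}=\lab{t}\circ\psi,
\end{equation}
and likewise $\lab{t\langle\psi\rangle}=\lab{t}\circ\psi$ for contorted cells. If substitutions are treated as explicit term formers, as in \cite[Remark~2.11]{DCM26}, then \eqref{eq:subst} is a further clause of the definition. The same observation then shows that the equations for composing substitutions and moving them through terms leave labellings unchanged.

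\begin{lem}\label{lem:invariance}
If $t=t'$ as Kan cells over $\Gamma$, then $\lab{t}\approx\lab{t'}$.
\end{lem}

\begin{proof}
We use induction on derivations, of formation and equality together. In particular, when a rule involves a filler, the claim is available for the equations that make this filler well formed.

The relation $\approx$ is an equivalence relation, is stable under precomposition, and holds trivially over $\bot$. With \eqref{eq:subst}, this covers all the structural rules except congruence for fillers. For that rule, note that a constant left factor on $\lab{u}$ becomes the same factor on $\lab{F}$, while one on $\lab{t_m}$ cancels in \eqref{eq:fill}. Three equations remain.
\begin{itemize}
\item[\eqref{E1}] If $r'\langle\psi\rangle=e'$, then $\psi$ maps every vertex into the face $r'=e'$, so it suffices to check the declared faces. An endpoint of $\hat a$ has a single vertex, and there is nothing to check. The labelling $(ab^k)^i$ of $s_{abc}(i,k)$ restricts to
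\[
  1\ \text{ on } i=\iz,\qquad ab^k\approx b^k\ \text{ on } i=\io,\qquad
  a^i\ \text{ on } k=\iz,\qquad (ab)^i=c^i\ \text{ on } k=\io,
\]
as required.
\item[\eqref{E2}] If $r(x)=e$, the last two factors of \eqref{eq:fill} cancel, so $\lab{F}(x)=\lab{u}(x)$ whether or not an entry applies.
\item[\eqref{E3}] Fix $m$, and let $x$ be a vertex of the face $r_m=e_m$. Let $t_{m'}$ be the cell of the first entry that applies at $x$. The cells $t_m$ and $t_{m'}$ are equal on their common face, which contains $(x,\iz)$ and $(x,\io)$. By induction, their labels at these two vertices differ by a common left factor. Hence \eqref{eq:fill} holds for $t_m$, even if it is not the first. Moreover, $u$ equals $t_m[\ell\mapsto e]$ on the face $r_m=e_m$. By induction there is a $g$, independent of $x$, with $\lab{u}(x)=g\,\lab{t_m}(x,e)$. Substituting in \eqref{eq:fill} gives $\lab{F}(x)=g\,\lab{t_m}(x,r(x))$.\qedhere
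\end{itemize}
\end{proof}

\begin{prop}\label{prop:read}
Let $w$ be a word and $c$ a letter. If $\Delta(\star,c,\code{w})$ has a solution, then $w=c$ in $G$.
\end{prop}

\begin{proof}
By \eqref{eq:fill}, the loop $t\cdot a$ has the labels $\lab{t}(\iz)$ and $\lab{t}(\io)\,a$. Hence $\code{w}$ has the labels $1$ and $w$. Let $f(i,k)$ be the labelling of a solution, and apply Lemma~\ref{lem:invariance} to its four sides. The two sides $\star$ give $f(\iz,\io)=f(\iz,\iz)=f(\io,\iz)$. The other two give
\[
  f(\iz,\io)\,w=f(\io,\io)=f(\io,\iz)\,c.
\]
Cancelling on the left yields $w=c$.
\end{proof}

\begin{thm}[Dor\'e, Cavallo and M\"ortberg]\label{thm:main}
For each of the cartesian, disjunctive, Dedekind and De~Morgan contortion theories, \Kan{} is undecidable. In fact, there is a single cell context $\Gamma$ such that no algorithm decides which Kan boundaries over $\Gamma$ and $(i,k)$ have a solution.
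\end{thm}

\begin{proof}
The Novikov--Boone theorem \cite{Nov55,Boo59} provides a finitely presented group $G$ for which no algorithm decides whether a word in the generators and their inverses represents the identity. An explicit example is given in \cite{Col86}. Choose a triangular presentation of $G$ as in Proposition~\ref{prop:triangular}, and let $\Gamma$ be its cell context. From a word $y_1\cdots y_m$ in the generators and their inverses we can compute the boundary
\[
  \Delta\bigl(\star,\ \ul{\epsilon},\ \code{\ul{\epsilon}\,\ul{y_1}\cdots\ul{y_m}}\bigr).
\]
By Propositions~\ref{prop:build} and~\ref{prop:read}, it has a solution if and only if $y_1\cdots y_m=1$ in $G$. Both $\Gamma$ and these boundaries are cartesian, so the same ones serve for all four theories.
\end{proof}

\section{Related work}\label{sec:related}

The theorem and the plan of reducing from the word problem are due to Dor\'e, Cavallo and M\"ortberg \cite{DCM24,DCM26}. Our context $\Gamma$ and the loops $\code{w}$ are theirs, specialised to words without inverse letters. Proposition~\ref{prop:triangular} is a routine change of generators, and it plays the role of their convenient presentations. Our goals differ from theirs: they characterise when the loops of two arbitrary group words are joined by a square with constant sides. We neither need nor reprove that intermediate statement.

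The cube of Lemma~\ref{lem:cube} is a cubical form of the tetrahedron that proves associativity in the fundamental group of a Kan complex, see \cite{May67}. The filler $B$, for a particular choice of $A$ and $C$, occurs as the inner part of the cell that applies a relation in \cite[\S3.2]{DCM26}. What we add is to allow arbitrary squares as faces and to use the cube in both directions. This gives an equality of relations, and so removes the need for cancellation, connections, symmetry and transitivity.

Labellings up to $\approx$ are the cubes of the cubical nerve of $G$. Nerves of groupoids were used as Kan cubical sets by Bezem, Coquand and Huber \cite{BCH14}, and Harper and Hou \cite{HH15} describe one such nerve by assignments to corners. The labels that we give to $\hat a$ and $s_{abc}$ already appear in \cite[\S3.2]{DCM26} as auxiliary functions, and \eqref{eq:fill} is a vertex counterpart of the formula given there for an edge of a filler. Extending the labels to all cells is what makes the lemmas on constant edges and quadrilaterals unnecessary.

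\end{document}
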